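# Softmax Policy Gradient Can Be Programmed: Exponentially Long Trajectories and a PP-Hard Rate Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove three results that limit how far the $O(1/t)$ theory of tabular softmax policy gradient can be sharpened. All of them hold with true gradients, a uniform initial policy and a uniform initial state distribution. First, we show that the method is programmable: any network of $N$ absolute-value units compiles into an acyclic MDP with $N+3$ states, on which the policy at iteration $t$ displays the activation pattern of the network at an input proportional to $1/t$. Second, we construct MDPs with $n+3$ states on which the policy passes next to all $2^n$ corners of a cube. The probability of an optimal action, which is monotone in bandits, swings between nearly zero and nearly one $2^{n-1}$ times. Finally, we consider the best constant in the $O(1/t)$ rate, and the minimum optimal-action probability that controls it in the analysis of Mei et al. (2020a). We show that both are PP-hard to approximate, even within a factor exponential in the bit length of the MDP.

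## 1. Introduction

Softmax policy gradient is among the simplest algorithms of reinforcement learning, and its tabular version is the standard test case for policy optimization theory. Agarwal et al. (2021) proved that its values converge to the optimum. Mei et al. (2020a) obtained the rate $O(1/(c^2t))$, where $c$ is the smallest probability that an optimal action ever receives during the run. Liu et al. (2024) extended the $O(1/t)$ rate to all constant step sizes.

The constant $c$ is defined through the trajectory, so this bound cannot be read off from the problem. For bandits, Mei et al. (2020a, Proposition 2 and Theorem 3) remove the difficulty. From the uniform policy the optimal action only gains probability, so $c$ equals its initial value. For MDPs they show that $c>0$, and they leave open the gap between the constants in their upper and lower bounds.

The closest later work is that of Li et al. (2021). They construct MDPs with $S$ states on which the method needs $S^{2^{\Omega(1/(1-\gamma))}}$ iterations from the uniform policy, so $c$ can be extremely small. Labbi et al. (2026) obtain explicit constants by changing the parametrization and the regularizer. A worst-case bound, however, does not exclude a formula that separates the fast instances from the slow ones. Nor does it say whether a slow trajectory is long or merely stalls. We address three questions. *(i)* Which trajectories can softmax policy gradient produce from the uniform policy? *(ii)* How often can the probability of an optimal action reverse direction? *(iii)* Can $1/c^2$ be replaced by an efficiently computable constant that is roughly tight on every instance?

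*First*, we show that the trajectory can follow any prescribed network of absolute-value units (Theorem 1). Summed over iterations, the value of a two-action state computes an absolute value. One three-action state supplies a slowly varying input.

*Second*, we obtain trajectories of length exponential in the number of states (Theorem 2). More generally, designated states can be made to display any exponentially long sequence of action profiles that a small circuit describes (Theorem 3).

*Third*, we answer question *(iii)* negatively unless $\mathsf P=\mathsf{PP}$, which would imply $\mathsf P=\mathsf{NP}$ (Theorem 4). A second three-action state takes a majority vote over the displayed sequence, and the outcome decides whether the method stalls. The hard MDPs are acyclic, so backward induction solves them at once.

Several ideas have precedents. Exponential paths are known for the simplex method (Klee & Minty, 1972), parametric linear programs (Murty, 1980), interior point methods (Megiddo & Shub, 1989; Allamigeon et al., 2018) and policy iteration (Melekopoglou & Condon, 1994). Adler et al. (2014), Disser & Skutella (2015) and Fearnley & Savani (2015) turned long pivoting paths into hardness results, the last by running circuits inside an MDP. Those arguments rely on discrete pivot rules, whereas here all logits move at once. Our folding map is the sawtooth of Telgarsky (2016). The identity in Section 3.1 is an instance of the continuous-time regret identity for regularized learning (Kwon & Mertikopoulos, 2017). That a third action can prolong a plateau is the mechanism behind Mei et al. (2020b) and Li et al. (2021).

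Section 2 fixes the setting, Sections 3–5 present the three results, and Section 6 concludes. The appendix contains the proofs.

## 2. Notations and Settings

We consider finite MDPs with $S$ states, rewards in $[0,1]$ and a fixed rational discount $\gamma\in(0,1)$. As in Li et al. (2021), each state has its own set of at most three actions. We write $V^\pi,Q^\pi,A^\pi$ for values, action values and advantages, and $d^\pi_\mu$ for the discounted state distribution. The initial distribution $\mu$ is always uniform. Constants hidden in $O,\Omega,\Theta$ depend only on $\gamma$, and $x_+=\max\{x,0\}$.

**Softmax policy gradient.** Let $\pi_t(\cdot|s)=\mathrm{softmax}(\theta_t(s,\cdot))$ and $\theta_0=0$. Gradient ascent on $V^{\pi_\theta}(\mu)$ with step size $\eta\in(0,1]$ is
$$\theta_{t+1}(s,a)=\theta_t(s,a)+\alpha\,w_t(s)\,\pi_t(a|s)\,A^{\pi_t}(s,a),$$
where $\alpha=\eta/S$ and $w_t=S\,d^{\pi_t}_\mu/(1-\gamma)$. The logits of each state sum to zero, and
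$$w_t(s)=1+\gamma\sum_{s',a}w_t(s')\,\pi_t(a|s')\,\mathcal P(s|s',a).\tag{1}$$

**Rate constants.** For an MDP with unique optimal actions $a^*(s)$, let
$$c=\inf_{s,t}\pi_t(a^*(s)|s),\qquad C^*=\sup_t\ t\,\big(V^*(\mu)-V^{\pi_t}(\mu)\big).$$
Thus $C^*$ is the best constant in the $O(1/t)$ rate. For $\eta=(1-\gamma)^3/8$, Theorem 4 of Mei et al. (2020a) gives
$$C^*\le \frac{16S^4}{(1-\gamma)^6c^2}.\tag{2}$$
Its proof does not require equal action sets.

**Forms.** Our MDPs have an absorbing state $\bot$ with one action and zero reward. The other states are ordered, and each action leads to earlier states or to $\bot$. An action is therefore specified by an affine *form* $Q(s,a)=r+\sum_{s'<s}k_{s'}V(s')$ with $r\in[0,1]$, $k_{s'}\ge0$ and $\sum k_{s'}\le\gamma$. It pays $r$, moves to $s'$ with probability $k_{s'}/\gamma$, and otherwise moves to $\bot$. The *norm* of an affine form is the sum of the absolute values of its coefficients, including the constant.

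**Programs.** A *program* of length $N$ and integer weight $B$ is a list of functions, called lines,
$$f_j(x)=a_j+b_jx+\sum_{i<j}a_{ji}|f_i(x)|,\qquad j=1,\dots,N.$$
We require coefficients in $\frac12\mathbb Z$, with $|a_j|+|b_j|+\sum_i|a_{ji}|\le B$ and $|f_j(0)|\ge1$. Line $j$ is $B^j$-Lipschitz. Throughout, $N$ and $n$ exceed a sufficiently large constant depending on $\gamma$. In particular, $\alpha\le1/N$ is small.

## 3. Programming Softmax Policy Gradient

### 3.1 Two Actions: An Absolute Value

The idea is easiest to see in continuous time with $w\equiv1$. Consider a state with actions $\pm$, logit difference $z$, probability $p$ of playing $+$, and action-value difference $D$. Then $\dot z=D/(1+\cosh z)$, so
$$z+\sinh z=\int D,\qquad \cosh z-1=\int(2p-1)D.$$
The state prefers the sign of $\int D$, and the second integral equals $|\int D|$ up to a logarithmic term. Moreover,
$$(2p-1)D=2V(s)-Q(s,+)-Q(s,-)\tag{3}$$
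is affine in the values, so later states can use it as an input. We still need a signal to feed the network, and control of the errors caused by discrete time and varying weights. We begin with a crude bound.

**Lemma 1 (Logit growth).** At a state where $w_t\le3$ and all action values lie in $[0,1]$, we have $|\theta_t(s,a)|=O(\log(2+\alpha t))$ and $\pi_t(a|s)=\Omega((1+\alpha t)^{-3})$.

### 3.2 Three Actions: A Memory

A state with two good actions and one bad action gives more weight to early evidence than to late evidence. The next lemma makes this precise.

**Lemma 2 (Fork).** Let $\theta_0=0\in\mathbb R^3$, $\pi_t=\mathrm{softmax}(\theta_t)$ and
$$\theta_{t+1}(a)=\theta_t(a)+\beta_t\,\pi_t(a)\big(q_t(a)-\pi_t^\top q_t\big),$$
where $0<\beta_t\le\beta$ and $\beta$ is sufficiently small. Put $v_t=\sum_{i<t}\beta_i$. Suppose that $q_t(3)=0$, that $q_t(1),q_t(2)\in[\frac12,2]$, and that $q_t(1)-q_t(2)=\lambda+D_t$, where $\lambda\in[0,1]$ and $\sum_{i<t}\beta_i|D_i|\le\kappa\log(2+v_t)$ for some $\kappa=O(1)$. Define
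$$Z=\sum_ae^{\theta(a)},\qquad Y=e^{-\theta(3)},\qquad W=e^{-\theta(2)}-e^{-\theta(1)}.$$
Then:

- **(a)** $Y_{t+1}-Y_t=\Theta(\beta_t/Z_t)$, $\ \pi_t(3)\le1/(3Y_t)\le\frac13$, and $Y_t=O((1+v_t)^{2/3})$.
- **(b)** $Y_t|W_t|\le Z_t=O(Y_t(1+\lambda Y_t))$ and $Z_t=\Omega((1+v_t)^{1/7})$.
- **(c)** $\sum_{i\ge t}\beta_i|D_i|/Z_i=O(\kappa(1+v_t)^{-1/8})$.
- **(d)** $W_t=\sum_{i<t}\beta_iD_i/Z_i+\Theta(\lambda(Y_t-1))+O(\beta)$.

Action 1 is more likely than action 2 exactly when $W>0$. In that case its probability is at least $\frac13$.

### 3.3 General Programs

Given a program, set
$$\Lambda=(15B)^N,\qquad\delta=\Lambda^{-4},\qquad\epsilon=\delta^{2N+2}.$$
The MDP has states $\bot,-1,0,1,\dots,N$.

- State $-1$ has two actions, with $Q=1$ and $Q=0$.
- State $0$, the *clock*, has $Q(0,1)=\gamma V(-1)$, $Q(0,2)=\gamma(1-\epsilon)$ and $Q(0,3)=0$.
- State $j\ge1$, a *gate*, has actions $\pm$. Expand
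$$D_j=\delta^j\big[\gamma\epsilon a_j+b_j(\gamma-V(0))\big]+\sum_{1\le i<j}\delta^{j-i}a_{ji}\big[2V(i)-Q(i,+)-Q(i,-)\big]$$
as an affine form in $V(0),\dots,V(j-1)$. Let $Q(j,+)$ consist of its terms with positive coefficients, and let $Q(j,-)=Q(j,+)-D_j$.

By induction, $D_j$ has norm at most $3B\delta$. The forms therefore define an MDP with values in $[0,1]$. It is computable in time polynomial in $N$ and $\log B$, and it does not depend on $\eta$.

For use in Section 5, we allow one further state $N+1$ whose actions are forms in $V(0),\dots,V(N)$ of norm at most $3B\delta$. With or without it, downward induction in (1) gives
$$1\le w_t(j)\le1+6(N+1)B\delta\le2\quad(j\ge0),\qquad1\le w_t(-1)\le3.\tag{4}$$

Write $X=(\gamma-V(0))/(\gamma\epsilon)$, $F_j=D_j/(\gamma\epsilon\delta^j)$ and $p_j=\pi(+|j)$. By (3), every policy satisfies
$$F_j=a_j+b_jX+\sum_{i<j}a_{ji}(2p_i-1)F_i.\tag{5}$$
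Since $0\le X\le1/\epsilon$, we have $|F_j|\le\Lambda/\epsilon$. At the optimum, $X=0$ and $F_j=f_j(0)$. Hence states $-1,\dots,N$ have unique optimal actions, and $a^*(j)=\operatorname{sign}f_j(0)$ for the gates.

We measure time by $u_t=ht$, where $h=\alpha\epsilon^2$. Put $\ell_t=\log(2+u_t)$. For a quantity $G$ evaluated along the run, put $\mathcal I_t[G]=h\sum_{i<t}G_i$. The input to the program is the running average $x_t=\mathcal I_t[X]/u_t$.

**Lemma 3 (Clock).** There are a real $T$ with $hT=\Theta(1)$ and an integer $t_*\le2T$ such that:

- for $t\le t_*$, we have $u_t/2\le\mathcal I_t[X]\le hT$;
- for $t\ge t_*$, we have $0\le\mathcal I_t[X]-hT\le\delta\ell_t$ and $\pi_t(1|0)\ge\frac13$.

**Lemma 4 (Gates).** For all $t\ge1$ and $1\le j\le N$,
$$\mathcal I_t[F_j]=u_tf_j(x_t)+O(\sqrt\delta\,\ell_t).$$
If $f_j(0)<0$, then also
$$\mathcal I_t[p_jF_j]=u_tf_j(x_t)_++O(\sqrt\delta\,\ell_t),\qquad\mathcal I_t[p_j|F_j|]=O(\Lambda\ell_t).$$

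Together, the two lemmas give our first main result.

**Theorem 1 (Simulation).** For every program and every $\eta\in(0,1]$, there is $T=\Theta(S/(\eta\epsilon^2))$ with the following property. For all $t\ge2T$ and all $j$ with $|f_j(T/t)|\ge\frac12$,
$$\pi_t\big(\operatorname{sign}f_j(T/t)\,\big|\,j\big)\ge1-\delta.$$

## 4. Exponentially Long Trajectories

### 4.1 Visiting Every Corner

Let $g_0,\dots,g_{2^n-1}$ be the reflected Gray code, which lists $\{\pm1\}^n$ so that consecutive words differ in one coordinate. Put $y=2^{3n}(1-2x)$ and
$$f_1=y-2^n,\qquad f_{j+1}=2^{n-j}-|f_j|\quad(1\le j\le n).\tag{6}$$
For $0\le k<2^n$, let $J_k=\{x:|y-2k-1|\le\frac12\}$. These intervals lie in $[\frac12-4^{-n},\frac12]$ and move left as $k$ grows.

**Lemma 5 (Folding).** On $J_k$, the lines $f_1,\dots,f_n$ have absolute value at least $\frac12$ and sign pattern $g_k$. For every $x$, $|f_{n+1}(x)|=\min_k|y-2k-1|$. Also, $|f_j(0)|\ge2^{3n}-2^{n+1}$ for all $j\le n+1$.

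**Theorem 2 (Exponential length).** There is an MDP with $n+3$ states and a unique optimal policy, computable in time polynomial in $n$, with the following property. For every $\eta\in(0,1]$ there are times $\tau_0<\dots<\tau_{2^n-1}$ such that
$$\pi_{\tau_k}(g_k(j)\,|\,j)\ge1-2^{-n}\qquad\text{for all }k\text{ and }1\le j\le n.$$
Consequently $\sum_t\|\pi_{t+1}-\pi_t\|_1\ge2^n-1$, and $\pi_t(a^*(n)|n)$ crosses the interval $(2^{-n},1-2^{-n})$ at least $2^{n-1}$ times.

**Remark 1.** This MDP has only $6\cdot2^n$ deterministic policies, so the number of action profiles visited is within a constant factor of the largest possible. In a bandit with the same initialization, the optimal action's probability never decreases (Mei et al., 2020a, Proposition 2).

### 4.2 General Sequences

Encode true as $+1$ and false as $-1$, and let $\mathrm{clip}(s)=\frac12(|s+1|-|s-1|)\in[-1,1]$. Given a circuit of NAND gates with $n$ inputs, extend (6) as follows.

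- Input wire $j$ is $\mathrm{clip}(4f_j)$.
- The NAND of wires $a,b$ is $\mathrm{clip}(2-2a-2b)$.

Each wire costs the two lines $s\pm1$. On every $J_k$, and at $x=0$, each argument of clip has absolute value at least $2$. At those points all wires are Boolean and all new lines have absolute value at least $1$. We thus obtain a program of weight $B=2^{3n+4}$ whose wires evaluate the circuit at $g_k$ throughout $J_k$.

**Theorem 3 (Universality).** From a circuit $\Gamma:\{\pm1\}^n\to\{\pm1\}^m$ with $G$ gates, one can compute in polynomial time an MDP with $O(n+m+G)$ states, among them $s_1,\dots,s_m$, with the following property. For every $\eta\in(0,1]$ there are times $\tau_0<\dots<\tau_{2^n-1}$ with $\pi_{\tau_k}(\Gamma_i(g_k)|s_i)\ge1-2^{-n}$ for all $i$ and $k$.

## 5. Can the Constant Be Made Explicit?

The excursions above are transient. To make $c$ and $C^*$ depend on them, we record them in a fork.

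### 5.1 A Majority Vote

Let $\Gamma$ be a circuit with one output and $\Sigma:=\sum_g\Gamma(g)\ne0$. Let $o(x)\in[-1,1]$ be its output wire in the program of Section 4.2. Append the two lines
$$f_{N-1}=o-2|f_{n+1}|,\qquad f_N=-o-2|f_{n+1}|.$$
Both are at most $-1$ at $x=0$. By Lemma 5, the function $\psi=(f_{N-1})_+-(f_N)_+$ equals $\Gamma(g_k)(1-2|y-2k-1|)$ on $J_k$ and vanishes outside these intervals. Hence
$$\int\psi(x)\,dx=2^{-3n-2}\,\Sigma.\tag{7}$$

Let $\Psi=p_{N-1}F_{N-1}-p_NF_N$. Since $p_jD_j=V(j)-Q(j,-)$, the quantity $\epsilon^3\delta\Psi$ is an affine form of norm at most $4\epsilon^2\delta^{1-N}/\gamma\le\delta$. Let $-\Xi$ consist of its terms with negative coefficients. For $0\le\lambda\le\epsilon^{12}$, add a state $N+1$, the *reader*, with
$$Q(N{+}1,1)=\Xi+\epsilon^2(1+\lambda+\epsilon\delta\Psi),\qquad Q(N{+}1,2)=\Xi+\epsilon^2,\qquad Q(N{+}1,3)=\Xi.$$
These forms have nonnegative coefficients and norm at most $3B\delta$. At the optimum $\Psi=0$. So for $\lambda>0$, action 1 is uniquely optimal with gap $\epsilon^2\lambda$, whatever the circuit is. The action that the algorithm comes to prefer, however, depends on $\Sigma$.

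**Lemma 6 (Reader).** Define $W_t$ at the reader as in Lemma 2. Whenever $u_t\ge\delta^{-8}$:

- if $\Sigma>0$, then $W_t\ge\epsilon^{3/2}$;
- if $\Sigma<0$, then $W_t\le-\epsilon^{3/2}+O(\lambda u_t^{2/3})$.

### 5.2 Lower Bound

Deciding the sign of $\Sigma$ is the majority problem for circuits, which is PP-hard (Gill, 1977). Excluding ties and requiring $n$ to be large are standard normalizations. The class $\mathsf{PP}$ contains both $\mathsf{NP}$ and $\mathsf{coNP}$. Let $L$ be the total number of bits in the numerators and denominators of an MDP's rewards and transition probabilities.

**Theorem 4 (Hardness of the rate constant).** Fix a rational $\gamma\in(0,1)$ and let $\eta=(1-\gamma)^3/8$. It is PP-hard to approximate $C^*$ within a factor $2^{L/100}$, and likewise for $c$. This holds for MDPs that are acyclic apart from $\bot$, have at most three actions per state, and have a unique optimal policy.

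**Remark 2.** Consider any valid bound $V^*(\mu)-V^{\pi_t}(\mu)\le U/t$ in which $U$ is computable from the MDP in polynomial time, for instance from gaps, mismatch coefficients and the horizon. Unless $\mathsf P=\mathsf{PP}$, the ratio $U/C^*$ exceeds $2^{L/100}$ on infinitely many instances. Unless $\mathsf{NP}=\mathsf{PP}$, the same holds for the best bound that has a polynomial-size certificate in any fixed, efficiently checkable proof system.

**Remark 3.** With $\lambda=0$, actions 1 and 2 of the reader are both optimal. By Lemma 6 the losing logit is bounded above, while $Z_t\to\infty$ by Lemma 2. So $\pi_t(1|N{+}1)$ tends to $1$ if $\Sigma>0$ and to $0$ if $\Sigma<0$. Predicting which optimal action the method selects is therefore PP-hard too.

## 6. Conclusions and Future Work

Uniform initialization makes softmax policy gradient predictable in bandits. In MDPs, the same algorithm can run through all the inputs of a circuit and count the outputs. Its trajectory can be exponentially long, and its $O(1/t)$ bound admits no efficiently computable, nearly tight constant unless $\mathsf P=\mathsf{PP}$.

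Our instances have polynomial bit length, but some of their gaps and transition probabilities are exponentially small. The results therefore concern high accuracy. We have not shown that the time to reach a constant accuracy is hard to estimate. It also remains open whether two actions per state suffice, whether the problem is PSPACE-hard, and whether the constant in the entropy-regularized linear rate is hard at a fixed temperature.

## A. Proofs

We write $\Delta G=G_{t+1}-G_t$ and omit time indices where they are clear. Since $N$ is large, $\alpha$, $\delta$ and $\epsilon$ are smaller than any constant we need.

### A.1 Proofs for Section 3

**Proof of Lemma 1.** The logits sum to zero, so the normalizer $Z$ is at least $1$. We have $e^{-\theta(a)}\pi(a)=1/Z$ and $|\alpha w\pi(a)A(a)|\le3$. One step therefore raises $e^{-\theta(a)}$ by $O(\alpha)$, and $e^{-\theta_t(a)}=O(1+\alpha t)$. With at most three actions, the zero sum gives $e^{\theta_t(a)}=O((1+\alpha t)^2)$. Both claims follow. ∎

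**Proof of Lemma 2.** Let $A(a)=q(a)-\pi^\top q$. Expanding the exponential gives
$$\Delta e^{-\theta(a)}=-(1+O(\beta))\,\beta_tA(a)/Z.\tag{8}$$
The logits sum to zero, so $Z\ge3$, $Z\ge2\sqrt Y$, and
$$Z=Y\big(e^{-\theta(1)}+e^{-\theta(2)}\big)+1/Y\ \ge\ Y|W|.\tag{9}$$
Since $A(3)<0$, the sequence $Y$ increases from $1$. Hence $\pi(3)=1/(YZ)\le1/(3Y)$ and $-A(3)\in[\frac13,2]$. Now (8) gives $\Delta Y=\Theta(\beta_t/Z)$. In particular $Y_{t+1}=O(Y_t)$ and $\Delta(Y^{3/2})=O(\beta_t)$. This proves (a).

Next,
$$A(1)=\pi(2)(\lambda+D)+\pi(3)q(1),\qquad A(2)=-\pi(1)(\lambda+D)+\pi(3)q(2).$$
Let $H_t=\sum_{i<t}\beta_i|D_i|/Z_i$. By (a), $\sum_{i<t}\beta_i/Z_i=\Theta(Y_t-1)$. So (8) bounds both $e^{-\theta(1)}$ and $e^{-\theta(2)}$ by $O(1+H+\lambda Y)$, and (9) gives
$$Z=O\big(Y(1+H+\lambda Y)\big).\tag{10}$$
The hypothesis gives $H=O(\log(2+v))$, so $Z=O(Y^2\log(2+v))$. Then $\Delta(Y^3)=\Omega(\beta_t/\log(2+v_t))$. Summing and using $Z\ge2\sqrt Y$ yields $Z=\Omega((1+v)^{1/7})$.

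The indices with $2^k\le1+v_i<2^{k+1}$ thus contribute $O(\kappa(k+1)2^{-k/7})$ to $H_\infty$. Summing over $k$ proves (c). In particular $H=O(1)$, and (10) completes (b).

Finally, $A(1)-A(2)=\lambda+D$, so
$$\Delta W=\beta_t(\lambda+D)/Z+O(\beta)\,\beta_t\big(\lambda+|D|+\pi(3)\big)/Z.$$
We have $\sum_t\beta_t\pi_t(3)/Z_t=O(\sum_t\Delta Y/Y^{3/2})=O(1)$. Summing the display proves (d). ∎

In the remaining proofs we use
$$\log(2+\alpha t)=\log(2+u_t/\epsilon^2)=O\big(\ell_t\log(1/\epsilon)\big).\tag{11}$$
We also use $\Phi(z)=z+\sinh z$. At a two-action state with logit difference $z$ and action-value difference $D$, the update is exactly
$$\Delta z=\alpha wD/\Phi'(z).\tag{12}$$
The function $\log\Phi'$ is $1$-Lipschitz.

**Proof of Lemma 3.** At state $-1$, (12) gives $\Delta\Phi(z)=\Theta(\alpha)$. So $\xi_t=1-V^{\pi_t}(-1)$ is decreasing, and $\xi_t=\Theta(1/(1+\alpha t))$. State $0$ therefore satisfies Lemma 2 with
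$$\beta_t=\gamma\alpha w_t(0),\qquad q_t=(1-\xi_t,\,1-\epsilon,\,0),\qquad\lambda=\epsilon,\qquad D_t=-\xi_t.$$
Here $v_t=\Theta(\alpha t)$. Let $t_*$ be the first time at which $W_t>0$.

*The order changes at most once.* Suppose one of the actions $1,2$ has both the weakly larger probability and the weakly larger value. Its advantage is positive, so its logit receives the weakly larger increment. It follows that $\xi_{t_*-1}<\epsilon$, and then that $W_t>0$ and $\pi_t(1)\ge\frac13$ for all $t\ge t_*$.

*The time of the change.* While $v\le1$, we have $Z=O(1)$ and $\xi=\Omega(1)$. Since $D<0$ and $\beta\le2\alpha$ is small, Lemma 2(c,d) gives
$$W_t=-\Theta(1)+\Theta(\epsilon(Y_t-1))\qquad\text{when }v_t\ge1.$$
For $t<t_*$ this forces $\epsilon Y_t=O(1)$. Hence $Z=O(Y)$ and $\Delta(Y^2)=\Omega(\beta_t)$. So $t_*$ is finite and $v_{t_*}=O(\epsilon^{-2})$.

Conversely, there is a constant $k_0>0$ such that $W_t\le-k_0$ whenever $v_t\ge1$ and $\epsilon Y_t\le k_0$. At such times $Z\ge k_0Y$, so $\Delta(Y^2)=O(\beta_t)$. Thus $\epsilon Y$ first exceeds $k_0$ at a time with $v=\Omega(\epsilon^{-2})$. At $t_*$ we have $W>0$, and $v\ge1$ because $\xi<\epsilon$. So $t_*$ is no earlier than that time. We conclude that $ht_*=\Theta(1)$.

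*The accumulated loss.* Put $T=\sum_{i<t_*}X_i$. We have
$$\epsilon X=\pi(1)\xi+\pi(2)\epsilon+\pi(3).$$
Before $t_*$, $\pi(1)\le\frac12$, so $X\ge\frac12$. This gives $t_*\le2T$ and the claim for $t\le t_*$.

Both $\alpha\sum_{i<t}\xi_i$ and $\alpha\sum_{i<t}\pi_i(3)$ are $O(\log(2+\alpha t))$. For the second sum, use $-\Delta\theta(3)=\Theta(\alpha\pi(3))$ and Lemma 1. Hence $hT\le ht_*+O(\epsilon\log(1/\epsilon))$, and $hT=\Theta(1)$.

From $t_*$ on, $\epsilon X=\xi+A(1)$ with $A(1)\ge0$ and $\alpha A(1)=O(\Delta\theta(1))$. Lemma 1 and (11) now give
$$0\le\mathcal I_t[X]-hT=O(\epsilon\log(2+\alpha t))\le\delta\ell_t.\qquad∎$$

**Proof of Lemma 4.** Replacing $f_j$ by $-f_j$ only swaps the actions of gate $j$. We may therefore assume $f_j(0)<0$ for all $j$.

*One gate.* Fix $j$ and drop it from the notation. Put $\rho=\Lambda\delta$, $\omega=\gamma\delta^j/\epsilon$ and $\chi(z)=\frac12(z+e^z-1)$. Then $\chi'=p\,\Phi'$, the function $\log\chi'$ is $1$-Lipschitz, and
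$$\chi(z)=\Phi(z)_+-\tfrac12\big(|z|+1-e^{-|z|}\big).$$
Since $\omega\ge\gamma/(\delta\sqrt\epsilon)$, Lemma 1 and (11) give $|z_t|/\omega\le\delta\ell_t$. Therefore
$$\Phi(z_t)_+/\omega-\delta\ell_t\ \le\ \chi(z_t)/\omega\ \le\ \Phi(z_t)_+/\omega.\tag{13}$$

We have $\alpha D=\omega hF$ and $|\Delta z|\le3B\delta$. By (4), (12) and the mean value theorem, $\Delta\Phi(z)/\omega$ equals $hF$, and $\Delta\chi(z)/\omega$ equals $hpF$, each up to a factor in $[1-\rho,1+\rho]$.

Put $I=\mathcal I_t[F]$ and $E=\mathcal I_t[|F-f(0)|]$. Since $f(0)<0$, we have $\mathcal I_t[F_+]\le E$. Summing positive and negative increments separately gives
$$(1+\rho)I-2\rho E\ \le\ \Phi(z_t)/\omega\ \le\ (1-\rho)I+2\rho E.\tag{14}$$
In particular, $|\Phi(z_t)_+/\omega-I_+|\le2\rho E$. In the same way,
$$-\delta\ell_t\le\chi(z_t)/\omega\le(1+\rho)E-(1-\rho)\,\mathcal I_t[p(-F)_+].$$
As $\rho\le\frac13$, this yields the first bound in
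$$\mathcal I_t[p|F|]\le3E+2\delta\ell_t,\qquad\big|\mathcal I_t[pF]-I_+\big|\le5\rho E+2\delta\ell_t.\tag{15}$$
The second follows from (13), (14) and $|\mathcal I_t[pF]-\chi(z_t)/\omega|\le\rho\,\mathcal I_t[p|F|]$. Using $|I|=2I_+-I$ and $|f(0)|=-f(0)$, we obtain
$$\mathcal I_t\big[\,\big|(2p-1)F-|f(0)|\big|\,\big]\le7E+4\delta\ell_t,\qquad\big|\mathcal I_t[(2p-1)F]-|I|\big|\le10\rho E+4\delta\ell_t.$$

*All gates.* Let $e_j=|\mathcal I_t[F_j]-u_tf_j(x_t)|$. Compare (5) with the definition of $f_j$, first at $0$ and then at $x_t$. The last display gives
$$E_j\le B\max\Big\{\mathcal I_t[X],\ \max_{i<j}(7E_i+4\delta\ell_t)\Big\},\qquad e_j\le B\max_{i<j}\big(e_i+10\rho E_i+4\delta\ell_t\big),$$
with $e_1=0$. By Lemma 3, $\mathcal I_t[X]\le k_1\ell_t$ for a constant $k_1\ge1$. Induction gives $E_j\le(11B)^jk_1\ell_t$ and $e_j\le(15B)^j\rho k_1\ell_t$. Since $\Lambda\rho=\sqrt\delta$,
$$E_j=O(\Lambda\ell_t),\qquad e_j+\rho E_j=O(\sqrt\delta\,\ell_t).\tag{16}$$
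All claims follow from (15) and (16). ∎

**Proof of Theorem 1.** Take $T$ from Lemma 3. For $t\ge2T$ we have $u_t=\Omega(1)$, so $\ell_t=O(u_t)$ and $x_t=T/t+O(\delta)$. Since $f_j$ is $\Lambda$-Lipschitz, Lemma 4 gives $\mathcal I_t[F_j]=u_t(f_j(T/t)+O(\sqrt\delta))$.

If $|f_j(T/t)|\ge\frac12$, then (14) and (16) show that $\Phi(z_t)$ has the sign of $f_j(T/t)$, and that $|\Phi(z_t)|\ge\omega u_t/4\ge1/\delta$. The other action has probability $1/(1+e^{|z_t|})\le1/|\Phi(z_t)|\le\delta$. ∎

### A.2 Proofs for Section 4

**Proof of Lemma 5.** Let $O_j$ be the set of odd integers of absolute value less than $2^{n+1-j}$. As $y$ runs through $1,3,\dots,2^{n+1}-1$, the line $f_1$ runs through $O_1$ in increasing order.

For $j<n$, the fold $f\mapsto2^{n-j}-|f|$ maps the negative half of $O_j$ onto $O_{j+1}$ in increasing order. It maps the positive half onto $O_{j+1}$ in decreasing order. This is the recursion defining the reflected Gray code. Each $f_j$ is $1$-Lipschitz in $y$, which gives the claim on $J_k$.

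The folds preserve the distance to these sets, and $|f_{n+1}|$ is the distance from $f_n$ to $O_n=\{\pm1\}$. This proves the second claim. The third follows from $|f_{j+1}(0)|\ge|f_j(0)|-2^{n-j}$. ∎

**Proof of Theorems 2 and 3.** For Theorem 2, compile the lines $f_1,\dots,f_n$ of (6) with $B=2^{3n+4}$. For Theorem 3, compile the program of Section 4.2 with one extra line equal to each output wire, and let $s_i$ be the corresponding gates.

For $t\ge2T$, the sequence $T/t$ starts within $O(h)$ of $\frac12$ and decreases to $0$ in steps of size $O(h)$. Each $J_k$ has length $2^{-3n-1}$, which is much larger than $h$. So there are increasing times $\tau_k$ with $T/\tau_k\in J_k$. Apply Theorem 1 and Lemma 5, noting that $\delta\le2^{-n}$.

The policies at consecutive times $\tau_k$ are at $\ell_1$ distance at least $1$. The last coordinate of the Gray code changes $2^{n-1}$ times. ∎

### A.3 Proofs for Section 5

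**Proof of Lemma 6.** No action leads to the reader, so its weight is $1$. Also, $|\epsilon\delta\Psi|\le2\Lambda\delta\le\frac14$. By Lemma 4, the reader satisfies Lemma 2 with
$$\beta_t=h,\qquad v_t=u_t,\qquad q=(1+\lambda+\epsilon\delta\Psi,\,1,\,0),\qquad D=\epsilon\delta\Psi,\qquad\kappa=O(\epsilon\delta\Lambda).$$
Let $t_1$ be the first time with $u_{t_1}\ge\delta^{-8}$, and fix $t\ge t_1$. We estimate $\mathcal I_t[\Psi/Z]$ in three steps.

*Step 1: the accumulated signal.* Let $P_i=\mathcal I_i[\Psi]$. Lemma 4 gives $P_i=u_i\psi(x_i)+O(\sqrt\delta\,\ell_i)$. For $i\le t_*$, both $x_i$ and $T/i$ are at least $\frac12$, where $\psi$ vanishes. For $i\ge t_*$, we have $u_i|x_i-T/i|\le\delta\ell_i$, and $\psi$ is $\Lambda$-Lipschitz. Since $\ell_{t_1}=O(\log(1/\delta))$,
$$P_i=u_i\psi(T/i)+O(\delta^{1/3})\qquad(1\le i\le t_1).$$
In particular, $P_i=O(1)$ and $P_{t_1}=O(\delta^{1/3})$. By Lemma 2(c), the times from $t_1$ on contribute $O(\Lambda\delta)$ to $\mathcal I_t[\Psi/Z]$. Summation by parts gives
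$$\mathcal I_t[\Psi/Z]=\sum_{i=1}^{t_1}P_i\Big(\frac1{Z_{i-1}}-\frac1{Z_i}\Big)+O(\delta^{1/3}).$$

*Step 2: the weights.* We have $\Delta Z/Z=h\sum_a\pi(a)^2A(a)+O(h^2)$. Comparing $q$ with $(1,1,0)$ gives
$$\frac1{Z_{i-1}}-\frac1{Z_i}=h\nu_{i-1}+O\big(h(\lambda+h+|D_{i-1}|)\big),$$
where
$$\nu=\frac{\pi(3)}Z\Big(\pi(1)^2+\pi(2)^2-\pi(3)(1-\pi(3))\Big)\ \ge\ \frac{\pi(3)(1-\pi(3))(1-3\pi(3))}{2Z}\ \ge\ 0.$$
Up to time $t_1$, the error terms sum to $O(\delta^{-8}\epsilon+\kappa\log(1/\delta))=O(\delta)$. Telescoping then gives $\sum_{i\le t_1}h\nu_{i-1}=O(1)$. Hence
$$\mathcal I_t[\Psi/Z]=\sum_{i=1}^{t_1}h\nu_{i-1}u_i\,\psi(T/i)+O(\delta^{1/3}).\tag{17}$$

*Step 3: the vote.* Only indices with $T/i\in[\frac12-4^{-n},\frac12]$ contribute to (17). On this window, $u_i=2hT(1+O(4^{-n}))=\Theta(1)$, so the whole window precedes $t_1$.

By Lemma 2(a,b), $Y$ and $Z$ are $O(1)$ on the window, and $Y-1=\Omega(1)$. Thus $\pi(3)$ is bounded away from both $0$ and $\frac13$, and $\nu=\Theta(1)$. The logits move by $O(4^{-n})$ across the window, and so does $\nu$.

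The mesh is $\frac Ti-\frac T{i+1}=h\cdot hT/(u_iu_{i+1})$. So there is a number $\bar\nu=\Theta(1)$ such that, throughout the window,
$$h\nu_{i-1}u_i=\big(\bar\nu+O(4^{-n})\big)\Big(\frac Ti-\frac T{i+1}\Big).$$
The sum in (17) is therefore a Riemann sum, equal to $\bar\nu\int\psi+O(16^{-n})+O(\Lambda h)$. Since $\Lambda\ge2^{3n}$, both $\delta^{1/3}$ and $\Lambda h$ are at most $16^{-n}$. By (7),
$$\mathcal I_t[\Psi/Z]=\bar\nu\,2^{-3n-2}\,\Sigma+O(2^{-4n}).$$
For large $n$, this has the sign of $\Sigma$ and absolute value $\Omega(2^{-3n})$.

Lemma 2(d) now reads
$$W_t=\epsilon\delta\,\mathcal I_t[\Psi/Z]+\Theta(\lambda(Y_t-1))+O(h).$$
The first term has absolute value at least $2\epsilon^{3/2}$. The last is $O(\epsilon^2)$. The middle term is nonnegative, and it is $O(\lambda u_t^{2/3})$ by Lemma 2(a). ∎

**Proof of Theorem 4.** Build the MDP of Section 5.1 with $\lambda=2^{-M}$. The parameter $\lambda$ occurs in a single reward. We can therefore choose $M$ polynomial in the size of $\Gamma$ so that $M\ge1000\log_2(1/\epsilon)$ and $L\le3M$.

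*Case $\Sigma>0$.* For $t\ge t_1$, every optimal action has probability at least $\frac13$:

- At state $-1$, this probability increases from $\frac12$.
- At the clock and the reader, the claim follows from Lemmas 3 and 6.
- At gate $j$, we have $|f_j(T/t)-f_j(0)|=O(\Lambda\delta^8)\le\frac12$, so Theorem 1 applies.

For $t\le t_1$ we have $\alpha t\le\epsilon^{-3}$, so Lemma 1 bounds all probabilities below by $\epsilon^{10}$. Hence $c\ge\epsilon^{10}$, and (2) gives $C^*\le\epsilon^{-21}$. Both $1/c$ and $C^*$ are at most $2^{M/40}$.

*Case $\Sigma<0$.* Take the first $t$ with $u_t\ge\lambda^{-5/4}$. Then $t\ge t_1$ and $\lambda u_t^{2/3}=O(\lambda^{1/6})=O(\epsilon^2)$. Lemma 6 gives $W_t<0$, so the reader plays its optimal action with probability at most $\frac12$. Its other actions have gap at least $\epsilon^2\lambda$. Therefore
$$C^*\ge\frac{u_t}h\cdot\frac{\epsilon^2\lambda}{2S}=\frac{u_t\lambda}{2\eta}\ge2^{M/4-1}.$$
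By (2), $1/c\ge\epsilon\,2^{M/8}$. Both $1/c$ and $C^*$ are at least $2^{M/10}$.

Since $2^{L/100}\le2^{3M/100}$, an approximation of either quantity within this factor separates the two cases. It therefore decides the sign of $\Sigma$. ∎
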